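# A Short Proof of the Diffusion Limit for Digital Diffusion Network Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Kelly (2002) described the rate of convergence of a constant-step annealing algorithm by a diffusion limit for its scaled errors. We give a short proof of this limit theorem. Suppose that the noise is i.i.d. with finite variance, that the gain function and its derivative are bounded, and that along some sequence of times tending to infinity the iterates converge in probability to a minimizer with a stable linearization. Then, after an explicit waiting time, the scaled errors converge weakly to a stationary Ornstein–Uhlenbeck process. The proof rests on one pathwise induction, Doob's inequality, and Donsker's theorem. It needs no Liapunov condition, no truncation of the iterates, and no tightness criterion. Under the Liapunov condition of Yin and Kelly, a short supplement covers every starting time that tends to infinity. Their time-dependent limit equation must be read on the algorithm's own clock, and an example shows that the statement can fail otherwise.

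**Key words:** Global optimization, Recursive algorithm, Rate of convergence, Ornstein–Uhlenbeck process

## 1. Introduction

This work gives a short proof of the rate of convergence theorem for digital diffusion networks. These networks are parallel annealing algorithms, designed for the large optimization problems that arise in image segmentation and restoration.

The model goes back to Wong (1991). To minimize an energy $\mathcal E(\cdot)$ of $r$ variables, one lets node $\alpha$ of a network evolve according to

$$
dv_\alpha=-f(v_\alpha)\frac{\partial\mathcal E(v)}{\partial v_\alpha}\,dt+\theta(t)f'(v_\alpha)\,dt+\sqrt{2\theta(t)f(v_\alpha)}\,dw_\alpha. \tag{1.1}
$$

Here $f\ge0$ is a gain function, the $w_\alpha$ are independent Brownian motions, and the temperature is taken to be $\theta(t)=1/\ln(t+A_0)$ with $A_0>1$. Cai et al. (1995) replaced (1.1) by a recursion, whose convergence was studied by Yin et al. (2000).

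Yin and Kelly (2002) then examined the scaled errors $\nu_k=\sqrt{\ln(\varepsilon k+A_0)}\,(v_k-v^*)$, where $\varepsilon$ is the step size and $v^*$ is the minimizer. Their main result, Theorem 3.11, concerns these errors from a suitable index $M_\varepsilon$ onward, where $\varepsilon M_\varepsilon\to\infty$. It describes their behavior as $\varepsilon\to0$ by the linear equation

$$
d\nu=\Big(-H\nu+\frac{D(v^*)}{\sqrt{\ln(t+A_0)}}\Big)dt+\sqrt2\,\Phi(v^*)\,dw, \tag{1.2}
$$

whose coefficients are defined in Section 2. Their proof follows the method of Kushner and Yin (1997). It establishes a sharp moment bound with a global Liapunov function, truncates the scaled iterates, verifies a tightness criterion, identifies the limit by averaging, and removes the truncation.

One point in the statement needs care. Yin and Kelly place $\nu_{M_\varepsilon+k}$ at time $\varepsilon(M_\varepsilon+k)$, but drop $M_\varepsilon$ from the notation (see their Remark 3.3 and the displays after it). We keep the shift, and prove that the scaled errors and the solutions of (1.2), both observed from time $\varepsilon M_\varepsilon$, have the same weak limit. If $D(v^*)=0$, this limit itself solves (1.2). If $D(v^*)\ne0$, the time in (1.2) cannot be reset to zero, as Section 5 shows.

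Our argument is as follows. Start at a time when the iterate is close to $v^*$ in probability, and let $\sigma^2$ be the temperature at that time. The stable drift needs a time of order $\ln(1/\sigma)$ to bring the initial error below $\sigma$. The accumulated noise needs a time of order $\sigma^{-2}$ to reach unit size. We wait for the intermediate time $1/\sigma$, and subtract the linear response to the noise. What remains obeys a recursion with no noise term. A single induction on that recursion both confines the iterates near $v^*$ and shows that the nonlinear error is $o(\sigma)$. Thus no a priori bound on $\nu_k$ is needed, and the Liapunov hypothesis can be dropped. The argument also identifies the initial law of the limit, which the original proof leaves undetermined.

Several ingredients come from earlier work. Weak convergence rates for annealing were obtained by Márquez (1997) for diffusions, and by Pelletier (1998) and Yin (1999) for decreasing step sizes. Splitting the error into a linear response and a remainder is a standard device. The closest version we know is that of Fort (2015), who proves a central limit theorem for decreasing steps conditionally on pathwise convergence of the iterates. That conditioning supplies a localization that is not available here. For constant steps, Keslin and Wu (2026) combine a waiting period with linearization to obtain an Ornstein–Uhlenbeck limit, using strong convexity and moment bounds on the iterates. Zhang and Xie (2026) compare stationary iterates with a linearized recursion under a global contraction hypothesis.

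Subtracting a stochastic convolution in order to argue pathwise is also familiar from stochastic evolution equations (Da Prato and Zabczyk, 1992), and our induction is a discrete form of the classical proof of stability by first approximation. Our contribution is to combine these devices on a window of length $1/\sigma$, where they make both moment bounds on the iterates and pathwise convergence unnecessary.

Section 2 describes the algorithm and the assumptions. Section 3 contains the whole proof of the main theorem. Section 4 treats arbitrary shifts and energies on the hypercube, Section 5 gives the example, and Section 6 concludes. Throughout, $K$ is a positive constant that does not depend on $\varepsilon$ or on the iteration index and may change from line to line, and $x^\tau$ is the transpose of $x$.

## 2. Recursive algorithm

For $v=(v_1,\dots,v_r)^\tau\in\mathbb R^r$, put

$$
F(v)=\operatorname{diag}(f(v_1),\dots,f(v_r)),\qquad D(v)=(f'(v_1),\dots,f'(v_r))^\tau,
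$$

$$
\Phi(v)=F(v)^{1/2},\qquad h(v)=F(v)\mathcal E_v(v),
$$

where $\mathcal E_v$ is the gradient of $\mathcal E$. From now on, subscripts on $v$ count iterations. With $\sigma_k=[\ln(\varepsilon k+A_0)]^{-1/2}$, the algorithm is

$$
v_{k+1}=v_k-\varepsilon h(v_k)+\varepsilon\sigma_k^2D(v_k)+\sqrt{2\varepsilon}\,\sigma_k\Phi(v_k)W_k. \tag{2.1}
$$

Yin and Kelly restart the temperature schedule periodically and analyze one cycle. We also consider one cycle, long enough to contain the indices in question, and omit its label. All limits are taken as $\varepsilon\to0$ unless stated otherwise. We use the following conditions.

**(B1)** The function $f:\mathbb R\to[0,\infty)$ is continuously differentiable, and $f$ and $f'$ are bounded. The energy $\mathcal E$ is twice continuously differentiable and has a local minimum at $v^*$, with Hessian $S=\mathcal E_{vv}(v^*)$. The eigenvalues of $H=h_v(v^*)=F(v^*)S$ have positive real parts.

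**(B2)** The vectors $W_k$ are i.i.d. and independent of $v_0$. Their law does not depend on $\varepsilon$ and has mean zero and identity covariance.

**(B3)** There are integers $m_\varepsilon$ such that $\varepsilon m_\varepsilon\to\infty$ and $v_{m_\varepsilon}\to v^*$ in probability.

REMARK 2.1. These conditions are contained in the hypotheses of Theorem 3.11 of Yin and Kelly (2002). Condition (B1) follows from their (A1) and the stability of $-H$. Condition (B2) is their (A2), with the independence of the noise sequences understood as in their proofs. Their (A1)(e) gives (B3) with $m_\varepsilon=\lfloor t_\varepsilon\rfloor$, where $t_\varepsilon$ is the sequence in that condition. Their Liapunov condition (A3) is not used in Section 3.

It is convenient to fix a norm adapted to $H$. The matrices $F(v^*)$ and $S$ are positive semidefinite and their product is invertible, so both are positive definite. Hence $SH=SF(v^*)S$ is symmetric and positive definite. This means that $H$ is self-adjoint and positive for the inner product $x^\tau Sy$. We write $|\cdot|$ for the corresponding vector and operator norms. If $3\lambda$ is the smallest eigenvalue of $H$, then

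$$
|e^{-Hs}|=e^{-3\lambda s}\quad(s\ge0),\qquad |e^{-\varepsilon H}|\le1-2\lambda\varepsilon\quad\text{for small }\varepsilon. \tag{2.2}
$$

## 3. Rates of convergence

Conditions (B1)–(B3) are in force throughout this section. Write $m=m_\varepsilon$ and $\sigma=\sigma_m$, so that $\sigma\to0$. Let $M=M_\varepsilon>m$ be integers such that the waiting time $L=\varepsilon(M-m)$ satisfies

$$
\sigma L\to1. \tag{3.1}
$$

For instance, one may take $M=m+\lceil1/(\varepsilon\sigma)\rceil$. Fix $T>0$, on which $K$ may depend, and put $N=M+\lfloor T/\varepsilon\rfloor$. Then $L\to\infty$, and

$$
\sigma^2L\to0,\qquad \frac{e^{-\lambda L}}{\sigma}\to0,\qquad \max_{m\le k\le N}\Big|\frac{\sigma_k}{\sigma}-1\Big|\to0. \tag{3.2}
$$

The last relation holds because $\varepsilon(N-m)\le L+T=o(\varepsilon m)$. In the proofs of this section we move the origin so that $v^*=0$.

### 3.1. ERROR BOUNDS

For $j\ge m$ and $t\in\mathbb R$, define the scaled noise and its partial sums by

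$$
\Psi_j=\frac{\sigma_j}{\sigma}\Phi(v_j),\qquad \Delta_j=\sqrt{2\varepsilon}\,\Psi_jW_j,\qquad B(t)=\sum_{m\le j<M+\lfloor t/\varepsilon\rfloor}\Delta_j.
$$

Thus $B$ vanishes on $(-\infty,-L]$ and jumps by $\Delta_j$ at time $s_j=\varepsilon(j+1-M)$. The linear response to this noise is

$$
z(t)=\sum_{j\ge m:\ s_j\le t}e^{-H(t-s_j)}\Delta_j=\int_0^\infty He^{-Hs}\,[B(t)-B(t-s)]\,ds. \tag{3.3}
$$

The two expressions agree because a jump at $s_j\le t$ appears in the bracket exactly when $s>t-s_j$. The grid values $z_k=z(\varepsilon(k-M))$ satisfy

$$
z_m=0,\qquad z_{k+1}=e^{-\varepsilon H}z_k+\Delta_k. \tag{3.4}
$$

LEMMA 3.1. *We have $E|z(t)|\le K$ for all $t$, and $\sigma E\sup_{t\le T}|z(t)|\to0$.*

*Proof.* Since $\Phi$ is bounded and $\sigma_j\le\sigma$, the $\Delta_j$ are martingale differences with $E|\Delta_j|^2\le K\varepsilon$. Doob's $L^2$ inequality gives

$$
E\sup_{t_1\le t\le t_2}|B(t)-B(t_1)|\le K\sqrt{t_2-t_1+1}\qquad(t_1\le t_2). \tag{3.5}
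$$

By (2.2) and (3.3), $E|z(t)|\le K\int_0^\infty e^{-3\lambda s}\sqrt{s+1}\,ds\le K$. The same formulas give $\sup_{t\le T}|z(t)|\le K\sup_{-L\le t\le T}|B(t)|$. The right-hand side has mean at most $K\sqrt{L+T+1}$, which is $o(1/\sigma)$ by (3.2). □

The next lemma is the only place where the nonlinear drift enters.

LEMMA 3.2. *In probability,*

$$
\max_{m\le k\le N}|v_k|\to0\qquad\text{and}\qquad\max_{M\le k\le N}\Big|\frac{v_k}{\sigma}-z_k\Big|\to0.
$$

*Proof.* By (B3) and Lemma 3.1, we can choose numbers $\rho=\rho_\varepsilon\ge\sigma$ tending to zero so slowly that the event

$$
G=\Big\{|v_m|\le\rho,\ \max_{m\le k\le N}\sigma|z_k|\le\rho\Big\}
$$

has probability tending to one. Put $y_k=v_k-\sigma z_k$. The noise term in (2.1) equals $\sigma\Delta_k$, so it cancels against (3.4):

$$
y_{k+1}=e^{-\varepsilon H}y_k+R_k(v_k),
$$

$$
R_k(v)=(I-\varepsilon H-e^{-\varepsilon H})v+\varepsilon\,(Hv-h(v))+\varepsilon\sigma_k^2D(v).
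$$

The matrix in the first term of $R_k$ is $O(\varepsilon^2)$, $h(v)=Hv+o(|v|)$, and $D$ is bounded. Hence there are numbers $\delta=\delta_\varepsilon\to0$ such that

$$
|R_k(v)|\le\varepsilon\delta\,(|v|+\sigma)\qquad\text{for }|v|\le2\rho,\ k\ge m.
$$

Take $\varepsilon$ so small that (2.2) holds and $2\delta\le\lambda$, and argue on $G$. If $m\le k<N$ and $|y_k|\le\rho$, then $|v_k|\le|y_k|+\sigma|z_k|\le2\rho$. Therefore

$$
|y_{k+1}|\le(1-\lambda\varepsilon)|y_k|+\varepsilon\delta\sigma(1+|z_k|)\le(1-\lambda\varepsilon)\rho+2\varepsilon\delta\rho\le\rho. \tag{3.6}
$$

Since $|y_m|=|v_m|\le\rho$, induction shows that (3.6) holds for all $m\le k<N$. In particular, $\max_{m\le k\le N}|v_k|\le2\rho$ on $G$, which proves the first assertion.

Now iterate the first inequality in (3.6). On $G$,

$$
\max_{M\le k\le N}\frac{|y_k|}{\sigma}\le\frac{\rho\,e^{-\lambda L}}{\sigma}+\delta\sum_{j=m}^{N-1}\varepsilon(1-\lambda\varepsilon)^{(M-1-j)^+}(1+|z_j|).
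$$

The first term tends to zero by (3.2). By Lemma 3.1, the second has mean at most $K\delta(\lambda^{-1}+T)$, which also tends to zero. Since $P(G)\to1$, the second assertion follows. □

### 3.2. WEAK CONVERGENCE OF THE LINEAR RESPONSE

We write $\Rightarrow$ for weak convergence in the Skorohod space of right-continuous $\mathbb R^r$-valued paths with left limits. All our limits have continuous paths. It therefore suffices to work on compact intervals, where convergence to a continuous path is uniform convergence. We use three textbook facts; see Whitt (2002, Section 4.3) for the first and Billingsley (1999, Theorems 2.7 and 3.2) for the others.

* *Donsker's theorem.* Under (B2), $\sqrt\varepsilon\sum_{0\le j<\lfloor t/\varepsilon\rfloor}W_j$ converges weakly to a standard Brownian motion.
* *The mapping theorem.* If $X^\varepsilon\Rightarrow X$ and the measurable map $\Gamma$ is almost surely continuous at $X$, then $\Gamma X^\varepsilon\Rightarrow\Gamma X$.
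* *The approximation theorem.* Suppose that $X_a^\varepsilon\Rightarrow X_a$ for each $a$, that $X_a\Rightarrow X$ as $a\to\infty$, and that $\lim_{a\to\infty}\limsup_{\varepsilon\to0}E\sup_t|X^\varepsilon(t)-X_a^\varepsilon(t)|=0$. Then $X^\varepsilon\Rightarrow X$.

Let $w$ be a standard Brownian motion indexed by $\mathbb R$, put $b=\sqrt2\,\Phi(v^*)w$, and define

$$
Z(t)=\int_{-\infty}^te^{-H(t-s)}\,db(s)=\int_0^\infty He^{-Hs}\,[b(t)-b(t-s)]\,ds. \tag{3.7}
$$

The second equality is integration by parts. The process $Z$ is the stationary solution of

$$
dZ=-HZ\,dt+\sqrt2\,\Phi(v^*)\,dw. \tag{3.8}
$$

By (3.3) and (3.7), $z$ and $Z$ are the images of $B$ and $b$ under the same linear map.

LEMMA 3.3. *On $[0,T]$, $z(\cdot)\Rightarrow Z(\cdot)$.*

*Proof.* Since $\Phi$ is bounded and continuous, (3.2) and the first assertion of Lemma 3.2 give

$$
\eta_\varepsilon:=\max_{m\le j\le N}E|\Psi_j-\Phi(v^*)|^2\to0.
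$$

Fix $a>0$, and take $\varepsilon$ so small that $L>a$. On $[-a,T]$, replacing every $\Psi_j$ by $\Phi(v^*)$ changes $B(\cdot)-B(-a)$ by a martingale. By Doob's inequality, the supremum of its norm has second moment at most $K(a+T+1)\eta_\varepsilon$. Donsker's theorem thus yields

$$
B(\cdot)-B(-a)\Rightarrow b(\cdot)-b(-a)\qquad\text{on }[-a,T].
$$

The map

$$
(\Gamma_ax)(t)=\int_0^aHe^{-Hs}\,[x(t)-x(t-s)]\,ds,\qquad0\le t\le T,
$$

is Lipschitz in the uniform norm and is unchanged when a constant is added to $x$. Hence $\Gamma_aB\Rightarrow\Gamma_ab$. By (3.5),

$$
E\sup_{0\le t\le T}|z(t)-(\Gamma_aB)(t)|\le K\int_a^\infty e^{-3\lambda s}\sqrt{T+s+1}\,ds.
$$

The same bound holds for $Z-\Gamma_ab$, because $b$ also satisfies (3.5). The bound does not depend on $\varepsilon$ and vanishes as $a\to\infty$, so the approximation theorem applies. □

### 3.3. DIFFUSION LIMIT

Recall that $\nu_k=(v_k-v^*)/\sigma_k$, and define

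$$
\nu^\varepsilon(t)=\nu_{M_\varepsilon+\lfloor t/\varepsilon\rfloor},\qquad t\ge0.
$$

THEOREM 3.4. *Assume* (B1)–(B3), *and let $M_\varepsilon$ satisfy* (3.1). *Then, on $[0,\infty)$:*

(i) *$\nu^\varepsilon(\cdot)\Rightarrow Z(\cdot)$, the stationary solution of* (3.8).

(ii) *Every solution $\nu(\cdot)$ of* (1.2) *satisfies $\nu(\varepsilon M_\varepsilon+\cdot)\Rightarrow Z(\cdot)$. Consequently, for every bounded continuous functional $\psi$ on the Skorohod space,*

$$
E\psi(\nu^\varepsilon(\cdot))-E\psi(\nu(\varepsilon M_\varepsilon+\cdot))\to0.
$$

*Proof.* For $0\le t\le T$ and $k=M+\lfloor t/\varepsilon\rfloor$, formula (3.3) gives

$$
\nu^\varepsilon(t)=\frac{\sigma}{\sigma_k}\Big[e^{H(t-\varepsilon\lfloor t/\varepsilon\rfloor)}z(t)+\Big(\frac{v_k}{\sigma}-z_k\Big)\Big].
$$

Uniformly in $t$, the scalar factor tends to $1$ by (3.2), the matrix factor tends to $I$, and the last term tends to zero in probability by Lemma 3.2. Since $T$ is arbitrary, (i) follows from Lemma 3.3.

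For (ii), extend the Brownian motion driving $\nu$ to negative times, and construct $Z$ from it. Subtracting (3.8) from (1.2) gives

$$
\nu(t)-Z(t)=e^{-Ht}(\nu(0)-Z(0))+\int_0^t\frac{e^{-H(t-s)}D(v^*)}{\sqrt{\ln(s+A_0)}}\,ds.
$$

By (2.2), this tends to zero almost surely as $t\to\infty$. Since $Z$ is stationary and $\varepsilon M_\varepsilon\to\infty$, (ii) follows. □

REMARK 3.5. Taking $m_\varepsilon=\lfloor t_\varepsilon\rfloor$ as in Remark 2.1, we obtain Theorem 3.11 of Yin and Kelly (2002), with the shift restored and with an explicit $M_\varepsilon\ge t_\varepsilon$. The stationary covariance is

$$
\Sigma=2\int_0^\infty e^{-Ht}F(v^*)e^{-H^\tau t}\,dt=S^{-1}.
$$

Indeed, $2F(v^*)=HS^{-1}+S^{-1}H^\tau$, so $2e^{-Ht}F(v^*)e^{-H^\tau t}$ is the derivative of $-e^{-Ht}S^{-1}e^{-H^\tau t}$. Thus $\nu_{M_\varepsilon}$ is asymptotically normal with mean zero and covariance $\mathcal E_{vv}(v^*)^{-1}$, which does not depend on $f$. This agrees with Laplace's method for the Gibbs distribution (Hwang, 1980).

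## 4. Modifications and extensions

### 4.1. ARBITRARY SHIFTS

Yin and Kelly obtain their shift $M_\varepsilon$ from an existence statement, their Corollary 3.2. We now show that under their remaining hypotheses every shift with $\varepsilon M_\varepsilon\to\infty$ works, so the result does not depend on our particular choice. Those hypotheses are as follows.

**(B4)** There is a twice continuously differentiable function $U\ge0$ with bounded Hessian such that:

* (a) $U(v)\to\infty$ as $|v|\to\infty$, and $|U_v|+|\mathcal E_v|\le K(1+U^{1/2})$;
* (b) $U_v^\tau h\ge\kappa U$ outside a finite set, for some $\kappa>0$;
* (c) $U(v)=(v-v^*)^\tau Q(v-v^*)+o(|v-v^*|^2)$ near $v^*$, with $Q$ positive definite;
* (d) $\sup_\varepsilon EU(v_0)<\infty$.

Parts (a) and (b) come from their (A3). Part (c) is their requirement that $U$ be locally quadratic, and (d) is the initial bound implicit in their (3.15). Because of Theorem 3.4, we need only consistency from (B4), and no rate.

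LEMMA 4.1. *Assume* (B1), (B2), *and* (B4). *Then $v^*$ is the only zero of $U$, and* (B3) *holds for every integer sequence with $\varepsilon m_\varepsilon\to\infty$.*

*Proof.* By continuity, (b) holds everywhere. The flow $\phi_t$ of $\dot x=-h(x)$ therefore satisfies $U(\phi_tx)\le e^{-\kappa t}U(x)$, and by (a) it exists for all $t\ge0$. By (c), there is a closed ball $C$ centered at $v^*$ in which $U$ vanishes only at $v^*$.

Suppose that $U(v)=0$, and let $J$ be the segment from $v^*$ to $v$. For large $t$, we have $\max_{\phi_tJ}U<\min_{\partial C}U$. The connected set $\phi_tJ$ then contains $v^*$ and misses $\partial C$, so it lies in $C$. Since $U(\phi_tv)=0$, we get $\phi_tv=v^*=\phi_tv^*$. The flow of a $C^1$ field is injective, so $v=v^*$.

Next, let $E_k$ denote conditioning on $v_0,W_0,\dots,W_{k-1}$. Taylor's formula, (a), and (b) give

$$
E_kU(v_{k+1})\le(1-\kappa\varepsilon)U(v_k)+K\varepsilon\sigma_k^2\big(1+U(v_k)^{1/2}\big)+K\varepsilon^2\big(1+U(v_k)\big).
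$$

Since $\sigma_k$ is bounded, $K\sigma_k^2U^{1/2}\le\kappa U/4+K\sigma_k^2$, with a larger $K$ on the right. Hence, for small $\varepsilon$, the numbers $u_k=EU(v_k)$ satisfy

$$
u_{k+1}\le(1-\kappa\varepsilon/2)u_k+K\varepsilon(\varepsilon+\sigma_k^2).
$$

As $\sigma_k$ decreases, iteration yields

$$
u_k\le e^{-\kappa\varepsilon(k-j)/2}u_j+K(\varepsilon+\sigma_j^2),\qquad0\le j\le k.
$$

Taking $j=0$ and using (d) shows that $u_k\le K$. Taking $k=m_\varepsilon$ and $j=\lfloor m_\varepsilon/2\rfloor$ then shows that $u_{m_\varepsilon}\to0$. By (a) and the first part of the proof, $U$ is bounded away from zero outside each neighborhood of $v^*$. Markov's inequality gives (B3). □

THEOREM 4.2. *Under* (B1), (B2), *and* (B4), *the conclusions of Theorem 3.4 hold for every integer sequence $M_\varepsilon$ with $\varepsilon M_\varepsilon\to\infty$.*

*Proof.* Put $m=M-\lceil1/(\varepsilon\sigma_M)\rceil$. Then $L=\varepsilon(M-m)\sim\sqrt{\ln(\varepsilon M)}=o(\varepsilon M)$. Hence $\varepsilon m\to\infty$ and $\sigma_m/\sigma_M\to1$, so (3.1) holds. Lemma 4.1 supplies (B3), and Theorem 3.4 applies. □

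REMARK 4.3. Since the sequence in Theorem 4.2 is arbitrary, its hypotheses also give

$$
\lim_{a\to\infty}\limsup_{\varepsilon\to0}\sup_{k\ge M_\varepsilon}P(|\nu_k|\ge a)=0.
$$

Thus asymptotic tightness, the starting point of the original proof, is here a consequence.

Note also that every critical point of $\mathcal E$ is a zero of $U$, by (B4)(b). By Lemma 4.1, the original hypotheses therefore allow only one critical point. Theorem 3.4 has no such restriction, although (B3) must then be verified by other means.

### 4.2. ENERGIES ON THE HYPERCUBE

Section 3 uses $h$ only near $v^*$, and elsewhere it needs only the boundedness of $D$ and $\Phi$ along the iterates. Theorem 3.4 therefore holds with the same proof for an energy defined on $[0,1]^r$, provided that $v^*$ is an interior point and the iterates remain in the cube.

## 5. An example

We show that the shift in Theorem 3.4(ii) cannot be omitted. Let $r=1$ and $v_0=0$, let the $W_k$ be independent symmetric signs, and take

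$$
\mathcal E(v)=v^2/2,\qquad f(v)=2+\sin v,\qquad U(v)=v^2.
$$

Then $v^*=0$, $H=2$, $D(v^*)=1$, and $U_vh=2fU\ge2U$. So (B1), (B2), and (B4) hold. The other conditions of Yin and Kelly hold as well. Their representation $f=g'\circ g^{-1}$ is obtained by solving $g'=f(g)$, and their (A1)(e) follows from Theorem 4.2 because $v_k=\sigma_k\nu_k$.

By Theorem 4.2, for every shift with $\varepsilon M_\varepsilon\to\infty$, the weak limit of $\nu^\varepsilon(\cdot)$ has mean zero at all times. On the other hand, a solution of (1.2) with $E\nu(0)=0$ has

$$
E\nu(t)=\int_0^t\frac{e^{-2(t-s)}}{\sqrt{\ln(s+A_0)}}\,ds>0\qquad(t>0).
$$

Hence the limit does not solve (1.2) with its time reset to zero.

Dropping the shift from the iterates as well does not help. The unshifted interpolation of $v_k$ is an Euler scheme, which converges weakly to the solution $v(\cdot)$ of (1.1) (Yin et al., 2000). The scaled limit $\sqrt{\ln(t+A_0)}\,v(t)$ has quadratic variation $2\int_0^tf(v(s))\,ds$, whereas every solution of (1.2) has quadratic variation $4t$. Equality for all $t$ would force $\sin v(t)\equiv0$, which is impossible for a nondegenerate diffusion.

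## 6. Conclusion

Under (B1)–(B3), the rate of convergence of the digital diffusion network is a local matter. After a waiting time of order $1/\sigma$, inequality (3.6) reduces the algorithm to a linear function of its noise, and Donsker's theorem gives the limit. The global Liapunov condition serves only to make the choice of starting time arbitrary. We have not treated the variants with decreasing step sizes or measurement noise that Yin and Kelly also discuss.
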